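# Exact convergence rates for hybrid Metropolis samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-scan hybrid Metropolis sampler updates one coordinate at a time by a symmetric random walk proposal. Roberts and Rosenthal (1998), and later Fort, Moulines, Roberts and Rosenthal (2003), gave sufficient conditions for its geometric ergodicity. We assume that the target density $\pi$ on $\mathbf R^k$ is positive and continuous, and that the increment densities are bounded below near zero. We give a necessary and sufficient condition. Under it, the random scan, the deterministic scan and all mixtures of sweeps are $\pi^{-1/2}$-uniformly ergodic, each at a rate exactly equal to its $L^2$ spectral radius. For the random scan with square-integrable increment densities, we bound the distance to stationarity from every starting point explicitly in terms of the spectral gap.

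For smooth targets with $|\nabla\log\pi|$ bounded away from zero at infinity, bounded curvature of the contours is enough for geometric ergodicity. Already in two dimensions, no unbounded growth of the curvature can be allowed. If the curvature tends to zero and $|\nabla\log\pi|$ has a positive, possibly infinite, limit, we compute the best possible drift constant.

## 1. Introduction.

Many Markov chain Monte Carlo algorithms change one coordinate at a time, each by a Metropolis step. These hybrid samplers are harder to analyse than full-dimensional algorithms, because their kernels are singular. Started from a point, the random-scan chain keeps some mass on every coordinate flat through that point at all large times, so spectral bounds do not apply to it directly. Moreover, whether it can leave a distant region depends on how the contours of the target lie relative to the axes.

Roberts and Rosenthal (1998, Theorem 5) proved geometric ergodicity of the random-scan sampler under five conditions on the target, and suggested that explicit bounds might also be obtainable. This article determines, for positive continuous targets, when the sampler is geometrically ergodic and at what rate. We first give an explicit bound, valid from every starting point, in terms of the spectral gap. We then characterise geometric ergodicity, and identify the exact rate of each scan in the norm weighted by $\pi^{-1/2}$. Finally we return to smooth targets. There two of the five original conditions turn out to suffice, and when the contours flatten we obtain sharp bounds on the drift constant.

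## 2. Preliminaries.

Throughout, $\pi=e^{-U}$ is a positive continuous probability density on $\mathbf R^k$, and $\Pi f=\pi(f)$. We write $\|\cdot\|$ for norms on $L^2(\pi)$ and $\|\cdot\|_p$ for norms on $L^p(dx)$. For $S\subseteq\{1,\dots,k\}$, let $\mathbf R^S$ be the span of the coordinate vectors $e_i$, $i\in S$. A set $x+\mathbf R^S$ is a *flat*. It carries its own Lebesgue measure, which is a unit mass if $S$ is empty.

Except in Section 3, $P_i$ is the Metropolis kernel which proposes $x'=x+ye_i$, with $y$ drawn from a symmetric density $q_i$, and accepts with probability $\alpha(x,x')=\min(1,\pi(x')/\pi(x))$. We assume that, for some $\epsilon_0,\delta_0>0$,

$$q_i(y)\ge\epsilon_0\qquad\text{for } |y|<\delta_0,\ 1\le i\le k. \tag{1}$$

The random-scan sampler is $P_{RS}=\frac1k\sum_iP_i$. We put $\mathcal E_i(f)=\langle f,(I-P_i)f\rangle$ and $\mathcal E=\frac1k\sum_i\mathcal E_i$, the inner product being that of $L^2(\pi)$.

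**Definition.** A *hybrid Metropolis chain* is a finite convex combination, with positive weights, of products $P_{i_1}\cdots P_{i_n}$, such that every index occurs in at least one product.

Examples are $P_{RS}$, the deterministic scan $P_1\cdots P_k$, the random permutation scan, and their powers.

A chain $P$ is *geometrically ergodic* if $\|P^n(x,\cdot)-\pi\|_{\rm var}\le M(x)t^n$ for some $t<1$ and some almost everywhere finite $M$. For reversible $P$ this implies

$$\|P-\Pi\|\le t \tag{2}$$

(cf. Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). Indeed, if $f$ is bounded and $M$ is bounded where $f\neq0$, then $\langle f,(P-\Pi)^{2n}f\rangle=O(t^{2n})$. So the spectral measure of $f$ lies in $[-t,t]$, and such $f$ are dense.

For $0<s<1$ let $V_s=\pi^{-s}$ and

$$\rho_s(P)=\limsup_{n\to\infty}\Big(\sup_x\ \sup_{|f|\le V_s}\frac{|P^nf(x)-\pi(f)|}{V_s(x)}\Big)^{1/n},$$

with $\rho_s(P)=\infty$ if $\pi(V_s)=\infty$. We call $P$ *$V_s$-uniformly ergodic* if $\rho_s(P)<1$.

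Let $\kappa(x)$ be the largest absolute principal curvature at $x$ of the contour through $x$. Roberts and Rosenthal (1998) assume that $\pi$ is bounded and $C^1$, and that as $|x|\to\infty$,

$$\liminf|\nabla U|>0, \tag{3}$$

$$\kappa\to0, \tag{4}$$

$$\limsup\big|\nabla\log|\nabla U|\big|<\infty. \tag{5}$$

They also assume that $\pi^{1-d}$ is integrable for small $d$, and they impose an asymptotic form of log-concavity along coordinate lines.

Fort et al. (2003) prove $V_s$-uniform ergodicity without curvature. They require that every sequence tending to infinity have a subsequence along which, in some coordinate, inward moves with lengths in a fixed interval multiply $\pi$ by a factor tending to infinity, while outward moves divide it by such a factor. A variant for exponential tails asks for factors of at least $e^{\beta|y|}$, together with increments that are large in terms of $k/\beta$. For the full-dimensional algorithm, Jarner and Hansen (2000) give a necessary and sufficient condition among super-exponential targets.

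More recent work on hybrid samplers concerns spectral gaps. Qin, Ju and Wang (2025) compare them with Gibbs samplers, and Kwon, Jones and Qin (2026) compare scans, assuming that the conditional updates contract uniformly. Ascolani, Lavenant and Zanella (2024) and Secchi and Zanella (2025) treat smooth strongly log-concave targets. These estimates control convergence from absolutely continuous initial laws.

Three questions remain. What does a spectral gap say about a chain started from a point? Exactly which targets give geometric ergodicity, and at what rate? How much of (3)–(5) is needed? We answer them in Sections 3, 5 and 6. Section 4 supplies the main tool for the last two.

## 3. Explicit bounds from every starting point.

In this section we allow any kernels of the form

$$P_if(x)=r_i(x)f(x)+\int p_i(x,y)f(x+ye_i)\,dy,$$

where $r_i$ and $p_i(\cdot,y)$ are continuous, and $\pi(x)p_i(x,y)=\pi(x+ye_i)p_i(x+ye_i,-y)$ for all $x,y$. Put

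$$a_i(x,y)=\sqrt{p_i(x,y)\,p_i(x+ye_i,-y)},\qquad M_i^2=\sup_x\int a_i(x,y)^2dy,\qquad w_S(x)=\int_{\mathbf R^S}\frac{\pi(x+z)}{\pi(x)}\,dz .$$

For the Metropolis kernels of Section 2, $M_i\le\|q_i\|_2$. For Gibbs updates with continuous conditional densities, $M_i^2$ is the supremum of the $i$th conditional density.

**Theorem 1.** *Suppose that each $M_i$ is finite and that $\|P_{RS}-\Pi\|\le\rho$, where $0<\rho<1$. Then for every $x$ and $n\ge1$,*

$$\|P_{RS}^n(x,\cdot)-\pi\|_{\rm var}\le\rho^n\sum_{S\subseteq\{1,\dots,k\}}\sqrt{w_S(x)}\ \prod_{i\in S}\frac{nM_i}{k\rho}.$$

**Proof.** Let $h=\sqrt\pi$, $r=\frac1k\sum_ir_i$, and

$$T_Sf(x)=r(x)f(x)+\frac1k\sum_{i\in S}\int a_i(x,y)f(x+ye_i)\,dy .$$

When $S$ contains all coordinates, this is the operator $T:f\mapsto hP_{RS}(f/h)$, which is self-adjoint on $L^2(dx)$.

We claim that, if $S$ is a proper subset, then $T_S$ has norm at most $\rho$ on $L^2$ of *every* flat $x+\mathbf R^S$. Its kernel there is symmetric and non-negative. So it suffices to bound its quadratic form at a non-negative $\phi\in C_c(\mathbf R^S)$ of norm one.

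For $z'\in\mathbf R^{S^c}$, let $F(z')$ be this quadratic form on the flat through $x+z'$. By Fatou's lemma, $F$ is lower semicontinuous. Choose unit vectors $\psi_j\ge0$ in $L^2(\mathbf R^{S^c})$ whose supports shrink to $0$, and let $f_j(x+z+z')=\phi(z)\psi_j(z')$. Then

$$\int\psi_j^2F=\int f_j\,T_Sf_j\,dx\le\int f_j\,Tf_j\,dx\le\rho+\Big(\int f_jh\,dx\Big)^2\le\rho+\pi(\operatorname{supp}f_j).$$

The last term tends to zero, so $F(0)\le\rho$, as claimed.

Now start the chain at $x$. Classify its paths by the set $S$ of coordinates which have moved by time $n$, and by the time at which each first moved. There are at most $n^{|S|}$ classes for each $S$.

Follow the paths of one class forward in time. When the coordinates moved so far form the set $S'$, the law of the current position has a density $\phi h/h(x)$ on $x+\mathbf R^{S'}$. Initially $\phi=1$, on the flat $\{x\}$. There are two kinds of step.

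- A step which moves no new coordinate replaces $\phi$ by $T_{S'}\phi$. If $S'$ is proper, this multiplies the $L^2$ norm by at most $\rho$.
- The first move of coordinate $i$ replaces $\phi$ by the function $u+ye_i\mapsto\phi(u)a_i(u,y)/k$. This multiplies the norm by at most $M_i/k$.

Let $\xi$ be the contribution of the class to $P_{RS}^n(x,\cdot)$. If $S$ is proper, the Cauchy–Schwarz inequality bounds the mass of $\xi$ by

$$\rho^{\,n-|S|}\sqrt{w_S(x)}\prod_{i\in S}(M_i/k). \tag{6}$$

So (6) also bounds $\sup_A|\xi(A)-\xi(\mathbf R^k)\pi(A)|$.

If $S$ contains all coordinates, let $t$ be the time of the last first move. At that time the density with respect to $\pi$ has $L^2(\pi)$ norm $\|\phi\|_2/h(x)=\|\phi\|_2\sqrt{w_S(x)}$. The remaining steps are unrestricted, and they contract its centred part by $\rho^{n-t}$. So (6) again bounds $\sup_A|\xi(A)-\xi(\mathbf R^k)\pi(A)|$. Summing over the classes gives the result. ∎

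**Remarks.** By (2), no rate smaller than $\|P_{RS}-\Pi\|$ is possible, whatever the dependence on $x$. For the Metropolis kernels, Theorem 4 will show that a spectral gap forces $w_S\le C/\pi$, so the bound is finite everywhere.

The theorem needs a bound on the gap as its input. For example, let $k\ge2$, $\lambda I\preceq\nabla^2U\preceq LI$ and $\chi=L/\lambda$. The random-scan Gibbs sampler has gap at least $1/(\chi k)$ (Ascolani et al., 2024, Corollary 3.7). Also $M_i\le L^{1/4}$ and $w_S(x)\le(7/\lambda)^{|S|/2}e^{U(x)-\min U}$. Hence its distance from stationarity after $n$ steps from any point $x$ is at most

$$e^{(U(x)-\min U)/2}\,\big(1+4n\chi^{1/4}/k\big)^k\,e^{-n/(\chi k)} .$$

## 4. Operators dominated by a random walk.

Let $\mathcal A$ be the class of operators

$$Tf(x)=\sum_{B\subseteq\{1,\dots,k\}}\int_{\mathbf R^B}t_B(x,z)f(x+z)\,dz,\qquad|t_B(x,z)|\le g_B(z),\quad g_B\in L^1(\mathbf R^B).$$

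Equivalently, the increments of the kernel are dominated by one finite measure, which is a sum of absolutely continuous measures on coordinate subspaces. The mass of this measure bounds $\|T\|_p$ for every $p$. Such measures are closed under convolution, so $\mathcal A$ is closed under sums, products and transposition. Write $\operatorname{spr}_p(T)=\lim_n\|T^n\|_p^{1/n}$.

The next lemma is related to Wiener's lemma for convolution-dominated operators (Barnes, 1990; Kurbatov, 1999; Shin and Sun, 2009), and to the independence of $L^p$ spectra of $p$ under subexponential volume growth (Sturm, 1993). The averaging and exponential weights in the proof are familiar from that theory. What we add is a family of seminorms which handles the singular terms.

**Lemma 2.** *For $T\in\mathcal A$, the number $\operatorname{spr}_p(T)$ is the same for all $1\le p\le\infty$.*

**Proof.** Fix $1<p<\infty$. The main step is to show that

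$$\operatorname{spr}_\infty(T)\le\|T\|_p. \tag{7}$$

Let $T_S$ be the sum of the terms with $B\subseteq S$. Conjugate $T$ by multiplication by $e^{i\xi\cdot x}$, and average over a centred Gaussian $\xi\in\mathbf R^{S^c}$ with covariance $\sigma^2I$. This multiplies $t_B(x,z)$ by $\exp(-\sigma^2|z_{S^c}|^2/2)$, and it does not increase the norm. As $\sigma\to\infty$, the result converges in norm to $T_S$. Thus $\|T_S\|_p\le\|T\|_p$.

Given $\epsilon>0$, write $T=T'+E$, where $T'$ retains the increments with $|z|\le N$ and $g_B(z)\le N$. Take $N$ so large that $E$ is dominated by a measure of mass at most $\epsilon$. With $\varphi(z)=e^{-\gamma|z|}$ and $\gamma>0$ small, define

$$[f]_S=\operatorname*{ess\,sup}_x\Big(\int_{\mathbf R^S}|\varphi(z)f(x+z)|^p\,dz\Big)^{1/p}.$$

Then $[f]_\emptyset=\|f\|_\infty$, and each $[f]_S$ is at most a constant multiple of $\|f\|_\infty$. We estimate the three parts of $T=E+T'_S+(T'-T'_S)$.

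First, $[\,\cdot\,]_S$ is translation invariant. By Minkowski's inequality, an operator dominated by a measure of mass $c$ multiplies it by at most $c$. In particular $[Ef]_S\le\epsilon[f]_S$.

Second, $T'_S$ acts separately on each flat $x+\mathbf R^S$, and $\|T'_S\|_p\le\|T\|_p+\epsilon$. Testing on product functions shows that the same bound holds on almost every flat. Conjugation by $\varphi$ multiplies the kernel by a factor within $e^{\gamma N}-1$ of one. So, if $\gamma$ is small enough,

$$[T'_Sf]_S\le(\|T\|_p+2\epsilon)[f]_S .$$

Third, let $B\not\subseteq S$, and let $Jf(x)$ be the integral of $|f(x+y)|$ over $y\in\mathbf R^{B\setminus S}$ with $|y|\le N$. Hölder's inequality and $\varphi(z)\le e^{\gamma N}\varphi(z+y)$ give $[Jf]_S\le C[f]_{S\cup B}$. The $B$ term of $T'f(x)$ is bounded by $N$ times the integral of $Jf(x+y)$ over $y\in\mathbf R^{B\cap S}$ with $|y|\le N$. By the first estimate, therefore,

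$$[(T'-T'_S)f]_S\le C'\max_{S'\supsetneq S}[f]_{S'} .$$

For $\beta\ge1$, the norm $\max_S\beta^{|S|}[f]_S$ is equivalent to $\|f\|_\infty$. In this norm, the three estimates bound $T$ by $\|T\|_p+3\epsilon+C'/\beta$. Letting $\beta\to\infty$ and then $\epsilon\to0$ proves (7).

Applying (7) to powers gives $\operatorname{spr}_\infty(T)\le\operatorname{spr}_p(T)$. Applying this to the transpose, with the conjugate exponent, gives $\operatorname{spr}_1(T)\le\operatorname{spr}_p(T)$. By the Riesz–Thorin theorem, $\operatorname{spr}_p(T)\le\operatorname{spr}_1(T)^{1/p}\operatorname{spr}_\infty(T)^{1-1/p}$. Hence all three are equal. ∎

For a kernel $P$ and $0\le s\le1$, put $P^{[s]}f=\pi^sP(\pi^{-s}f)$. Since $\min(1,u)u^{-s}\le1$, the off-diagonal part of $P_i^{[s]}$ is dominated by $q_i$. So $P^{[s]}\in\mathcal A$ for every hybrid Metropolis chain. By dominated convergence, $P^{[s]}$ also preserves bounded continuous functions. For $s>0$, multiplication by $\pi^s$ identifies $P$ on $L^{1/s}(\pi)$ with $P^{[s]}$ on $L^{1/s}(dx)$.

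Let $D_R=\{|x|>R\}$, and define the *drift constant*

$$\tau=\lim_{R\to\infty}\|\mathbf 1_{D_R}P_{RS}\mathbf 1_{D_R}\|=1-\lim_{R\to\infty}\inf\{\mathcal E(f):\|f\|=1,\ f=0\text{ off }D_R\}. \tag{8}$$

The two expressions agree because the kernel is reversible and non-negative. The following proposition explains the name.

**Proposition 3.** *Let $V=V_{1/2}$ and $b_n=\limsup_{|x|\to\infty}P_{RS}^nV(x)/V(x)$. Then $\limsup_nb_n^{1/n}\le\tau$. Moreover*

$$\tau=\inf_W\ \limsup_{|x|\to\infty}\frac{P_{RS}W(x)}{W(x)},$$

*where $W$ ranges over all positive finite measurable functions. The infimum is unchanged if $W/V$ is required to be bounded above and below.*

**Proof.** Let $T=P_{RS}^{[1/2]}$ and $T_R=\mathbf 1_{D_R}T\mathbf 1_{D_R}$. The function $P_{RS}^nV/V=T^n1$ is continuous. The difference $T^n1(x)-T_R^n1(x)$ comes from paths which leave $D_R$, so by domination it tends to zero as $|x|\to\infty$. Hence $b_n\le\|T_R^n\|_\infty$. Lemma 2 gives $\limsup b_n^{1/n}\le\|T_R\|_2$, and we let $R\to\infty$.

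Given $\lambda>\tau$, choose $n$ with $b_n<\lambda^n$, and let $W=\sum_{j=0}^{n-1}\lambda^{-j}P_{RS}^jV$. Then $V\le W\le CV$, and

$$P_{RS}W-\lambda W=\lambda(\lambda^{-n}P_{RS}^nV-V)$$

is negative for large $|x|$.

Conversely, suppose that $P_{RS}W\le\lambda W$ on $D_R$. Reversibility and the inequality

$$2|f(x)f(x')|\le f(x)^2W(x')/W(x)+f(x')^2W(x)/W(x')$$

give $|\langle f,P_{RS}f\rangle|\le\lambda\|f\|^2$ for $f$ vanishing off $D_R$. So $\tau\le\lambda$. ∎

## 5. Geometric ergodicity and exact rates.

Let $Y_0=x,Y_1,Y_2,\dots$ be the random walk obtained by accepting every proposal of $P_{RS}$. Its law does not involve $\pi$. For $m\in\mathbf N$ and $b,\eta>0$, let $G(x)$ be the probability that, for some $j\le m$,

$$U(Y_j)\le U(x)-\eta\qquad\text{and}\qquad U(Y_l)\le U(x)+b\ \text{ for all } l<j .$$

**Definition.** The *ascent condition* holds if $\liminf_{|x|\to\infty}G(x)>0$ for some $m$, $b$ and $\eta$.

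In words, a non-negligible set of short axis-parallel paths must raise the density by a fixed factor, without first crossing a deep valley.

**Theorem 4.** *Let $\pi$ be positive and continuous, and assume (1). The following are equivalent.*

*(a) The ascent condition holds.*

*(b) $P_{RS}$ is geometrically ergodic.*

*(c) $\tau<1$.*

*(d) Some hybrid Metropolis chain is $V_s$-uniformly ergodic for some $s\in(0,1)$.*

*(e) Every hybrid Metropolis chain is $V_s$-uniformly ergodic for every $s\in(0,1)$.*

*When they hold, $\pi(x)\le Ce^{-a|x|}$ for some $C,a>0$. Moreover, for every hybrid Metropolis chain $P$ and every $s\in(0,1)$, the rate $\rho_s(P)$ equals the spectral radius of $P-\Pi$ on $L^{1/s}(\pi)$. In particular,*

$$\rho_{1/2}(P_{RS})=\|P_{RS}-\Pi\| .$$

The proof uses two lemmas.

**Lemma 5.** *If $\limsup_{|x|\to\infty}PV_s(x)/V_s(x)<1/6$ for some hybrid Metropolis chain $P$ and some $s\in(0,1)$, then the ascent condition holds.*

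**Proof.** For large $|x|$, Markov's inequality shows that one step of $P$ lowers $U$ by at least $1$ with probability at least $1-e/6>1/2$. Let $m$ bound the lengths of the products in $P$, and choose $b$ with $me^{-b/m}\le1/4$. The probability that some update accepts an increase of $U$ greater than $b/m$ is at most $1/4$. So, for some product, with probability at least $1/4$ the path ends in $\{U\le U(x)-1\}$ and never leaves $\{U\le U(x)+b\}$.

There are at most $2^m$ possibilities for the set of accepted updates. One of them carries probability at least $2^{-m}/4$ of this event. The proposals in that set are independent, and on the event they form a path of the required kind when added successively to $x$. The walk $Y$ selects the same sequence of coordinates with probability at least $k^{-m}$. Hence $G(x)\ge(2k)^{-m}/4$, with $\eta=1$. ∎

The next lemma combines the positivity argument of Baxendale (2005, Lemma 3.1) with a telescoping estimate like that of Kwon et al. (2026, Lemma 3.1).

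**Lemma 6.** *For each hybrid Metropolis chain $P$ there is $c>0$ such that $\|f\|^2-\|Pf\|^2\ge c\,\mathcal E(f)$ for all $f\in L^2(\pi)$.*

**Proof.** Let $t$ be the symmetric triangular density on $(-\delta_0,\delta_0)$. By (1), $q_i\ge\theta t$ for some $\theta\in(0,1)$. So $P_i=\theta P'+(1-\theta)P''$, where $P'$ and $P''$ are Metropolis kernels and $P'$ has increment density $t$. Put $f_u=f\mathbf 1_{\{\pi>u\}}$. Discarding the rejection term,

$$\langle f,P'f\rangle\ge\int_0^\infty\!\!\iint f_u(x)f_u(x+ye_i)\,t(y)\,dy\,dx\,du\ge0,$$

because the Fourier transform of $t$ is non-negative. Thus the spectrum of $P_i$ lies in $[\theta-1,1]$. Consequently, for all $g$,

$$\|g\|^2-\|P_ig\|^2\ge\theta\,\mathcal E_i(g),\qquad\|g-P_ig\|^2\le2\,\mathcal E_i(g).$$

Let $M$ be a product of $n$ factors, and let $\Delta=\|f\|^2-\|Mf\|^2$. Apply the factors to $f$ one at a time. If $P_i$ is applied to the intermediate function $g$, then $\mathcal E_i(g)\le\Delta/\theta$ and $\|f-g\|\le n\sqrt{2\Delta/\theta}$. Now $\mathcal E_i^{1/2}$ is a seminorm bounded by $\sqrt2\,\|\cdot\|$. So $\mathcal E_i(f)\le(2n+1)^2\Delta/\theta$ for every $i$ occurring in $M$. Averaging over the products, and using the convexity of $\|\cdot\|^2$, completes the proof. ∎

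**Proof of Theorem 4.** *(b) implies (c).* By (2), $\|P_{RS}-\Pi\|<1$. If $f$ vanishes off $D_R$, then $\pi(f)^2\le\pi(D_R)\|f\|^2$. So $\tau\le\|P_{RS}-\Pi\|$.

*(c) implies (a).* By Proposition 3, $b_n\to0$. Apply Lemma 5 to a power of $P_{RS}$.

*(d) implies (a).* For some $t<1$ and all large $n$, we have $|P^nf-\pi(f)|\le t^nV_s$ whenever $|f|\le V_s$. Take $f$ to be a small positive multiple of the indicator of the unit ball. For fixed $n$, $P^nf(x)\to0$ as $|x|\to\infty$, so $\liminf V_s\ge\pi(f)t^{-n}$. Hence $V_s\to\infty$. Taking $f=V_s$ now gives $\limsup P^nV_s/V_s\le t^n$, and Lemma 5 applies.

*(a) implies (e).* We first prove a Poincaré inequality. As in Bakry et al. (2008), it comes from joining a tail estimate to a local one.

Choose a cube $\Lambda=[-R,R]^k$ and $p>0$ such that $G\ge p$ on $D=\Lambda^c$. Stop a path counted by $G(x)$ when it first reaches $\{U\le U(x)-\eta\}$. Each of its steps raises $U$ by at most $b+\eta$. Therefore the measure

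$$H(x,dx')=\sum_{j=1}^mP_{RS}^j(x,dx')\,\mathbf 1\{U(x')\le U(x)-\eta\}$$

has mass at least $p'=pe^{-m(b+\eta)}$ for $x\in D$. Let $Q(x,\cdot)$ be $H(x,\cdot)$ normalised to a probability for $x\in D$, and let it be zero for $x\in\Lambda$.

Then $Q\in\mathcal A$ and $0\le Q^{[1/2]}\le e^{-\eta/2}Q$. So $Q^{[1/2]}\in\mathcal A$ and $\|Q^{[1/2]}\|_\infty\le e^{-\eta/2}$. By Lemma 2, the spectral radius of $Q$ on $L^2(\pi)$ is less than one. Hence $I-Q$ is invertible there, and

$$\|f\|\le C\|f-Qf\|\le C\big(\|\mathbf 1_\Lambda f\|+\|\mathbf 1_Df-Qf\|\big). \tag{9}$$

The spectral theorem gives $\langle f,(I-P_{RS}^j)f\rangle\le j\,\mathcal E(f)$. So, by Jensen's inequality,

$$\|\mathbf 1_Df-Qf\|^2\le\iint(f(x)-f(x'))^2\,Q(x,dx')\,\pi(dx)\le\frac{2m^2}{p'}\,\mathcal E(f).$$

Next, there are $n$ and $\epsilon>0$ with $P_{RS}^n(x,dx')\ge\epsilon\mathbf 1_\Lambda(x')\pi(dx')$ for all $x\in\Lambda$. To see this, make $l$ moves of length less than $\delta_0$ in each coordinate, where $l\delta_0>2R$. Then use (1) and the fact that $U$ is bounded on bounded sets. If $\int_\Lambda f\,d\pi=0$, it follows that

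$$\epsilon\,\pi(\Lambda)\|\mathbf 1_\Lambda f\|^2\le\langle f,(I-P_{RS}^n)f\rangle\le n\,\mathcal E(f).$$

Subtracting a constant from a general $f$ and using (9), we obtain $\operatorname{Var}_\pi(f)\le C\mathcal E(f)$. By Lemma 6, $\|P-\Pi\|<1$ for every hybrid Metropolis chain $P$. In particular $\tau<1$.

We next prove the decay of $\pi$. Use the notation $T$, $T_R$ of Proposition 3, with a radius for which $\|T_R\|_2<1$. The function $h=\sqrt\pi$ lies in $L^2(dx)$ and satisfies $Th=h$. Hence

$$\mathbf 1_{D_R}h=\sum_{n\ge0}T_R^ng,\qquad g=\mathbf 1_{D_R}T(\mathbf 1_{D_R^c}h).$$

Since $g$ is bounded, Lemma 2 shows that the series converges in $L^\infty$. So $\pi$ is bounded, and $U$ is bounded below.

Choose $L$ so that $\max_{j\le m}|Y_j-x|>L$ has probability less than $p$. Then every $x\in D$ lies within distance $L$ of a point where $U$ is smaller by at least $\eta$. This step can be repeated at least $\operatorname{dist}(x,\Lambda)/L$ times, so

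$$U(x)\ge\inf U+\eta\operatorname{dist}(x,\Lambda)/L .$$

This is the stated decay.

Finally, the kernel of $\Pi^{[s]}$ is $\pi(x)^s\pi(x')^{1-s}$, which is at most $Ce^{-a\min(s,1-s)|x-x'|}$. Therefore $A=(P-\Pi)^{[s]}$ belongs to $\mathcal A$.

We have $\rho_s(P)=\operatorname{spr}_\infty(A)$. Here the essential supremum over $x$ may be replaced by the supremum, because $A^nf$ is continuous for $f\in C_c$, and such $f$ determine the total variation norm of a measure. By Lemma 2, $\rho_s(P)=\operatorname{spr}_{1/s}(A)$, which is the spectral radius of $P-\Pi$ on $L^{1/s}(\pi)$. This radius is less than one, by interpolation between $\|P^n-\Pi\|\le\|P-\Pi\|^n$ and the bound $2$ on $L^1(\pi)$ and $L^\infty(\pi)$. This proves (e) and the formula for the rate.

*(e) implies (b) and (d).* Both are immediate, since $\pi$ has been shown to be bounded. ∎

**Remarks.** (i) Each of the hypotheses of Fort et al. (2003) described in Section 2 gives the ascent condition with $m=1$, by Fatou's lemma. Only their assumption on inward moves is used. Their assumption on outward moves, and their restriction on the size of the increments, can be dropped.

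(ii) The ascent condition is unchanged if $U$ is multiplied by a positive constant, or if the $q_i$ are replaced by densities with the same null sets. So if $P_{RS}$ is geometrically ergodic for $\pi$, it is so for every normalised power $\pi^\beta$, $\beta>0$. For Gaussian increments, the variances are irrelevant.

(iii) For non-reversible scans, the theorem characterises $V_s$-uniform ergodicity. We do not claim that geometric ergodicity of such a scan, with an arbitrary $M(x)$, implies (a).

**Example.** No fixed value of $m$ would do in the ascent condition, even for Gaussian increments. Let $k=2$, $u=x_1+x_2$, $v=x_1-x_2$ and $\ell\ge1$. Let $\sigma$ equal $j$ on $[j(\ell+1),j(\ell+1)+\ell]$ for $j=0,1,\dots$, and let it be linear in between. Up to a constant, take

$$U=\sigma(|u|)+\max(1,|u|)\,(|v|-1)_+ .$$

A proposal changes $u$ and $v$ by the same absolute amount, and all four pairs of signs are available. Let $\delta=\min(\delta_0,1)$. Steps of length between $\delta/2$ and $\delta$, which move both $u$ and $v$ towards zero, never increase $U$. From a distant point, a bounded number of them lowers $U$ by at least $\delta/2$. So the ascent condition holds.

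Now start from $v=0$ and $u=j(\ell+1)+\ell$, with $j\to\infty$. A path with bounded increments which stays in $\{U\le U(x)+b\}$ has $|v|\le1+o(1)$, so its steps have length at most $2+o(1)$. It cannot lower $U$ until $u$ has fallen by $\ell$. Hence $G\to0$ along these points whenever $m<\ell/2$.

## 6. Smooth targets.

In this section $U$ is $C^1$. Whenever curvature is mentioned, $U$ is also $C^2$ outside a bounded set. We write $\nu=\nabla U/|\nabla U|$, and let $\underline c$ and $\overline c$ be the lower and upper limits of $|\nabla U|$ at infinity. Thus (3) says that $\underline c>0$.

**Theorem 7.** *Assume (1) and (3). If either (5) holds or $\limsup_{|x|\to\infty}\kappa(x)<\infty$, then the ascent condition holds with $m=1$, and so do all the conclusions of Theorem 4.*

*Neither bound can be relaxed. For every positive increasing function $\omega\to\infty$, there is a smooth target on $\mathbf R^2$ with $|\nabla U|\to\infty$, for which $\kappa$ and $|\nabla\log|\nabla U||$ are $O(\omega(|x|))$, but $P_{RS}$ is not geometrically ergodic for any increment densities satisfying (1).*

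The first part contains Theorem 5 of Roberts and Rosenthal (1998). We need a quantitative form of the observation, in their Lemma 6, that flat contours are nearly parallel.

**Lemma 8.** *Suppose that $U$ is $C^2$, $\nabla U\ne0$ and $\kappa\le K$ on the ball of radius $2/K$ about $x$. If $K|x'-x|\le1/100$, then $|\nu(x')-\nu(x)|\le6\sqrt{K|x'-x|}$.*

**Proof.** We use the standard graph property of hypersurfaces of bounded curvature. The contour through each of $x$ and $x'$ contains the graph, over the tangent disc of radius $1/(2K)$, of a $C^2$ function $\phi$ with $|\phi(z)|\le K|z|^2$.

Let $d=|x'-x|>0$ and $t=\sqrt{d/K}$, and let $v\perp\nu(x')$ be a unit vector. The graph through $x'$ contains a curve $\zeta(u)$, $|u|\le t$, with $|\zeta(u)-x-uv|\le2d$. This curve stays within $1.2\,t$ of $x$. At $u=\pm t$, its height above the graph through $x$ is $\pm t\,v\cdot\nu(x)$, up to an error of at most $2d+K(1.2\,t)^2<4d$.

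If $t|v\cdot\nu(x)|>4d$, the height changes sign, so the curve meets that graph. The curve then lies in the contour through $x$, which coincides with the graph near each point of the graph. The set of parameters with height zero is therefore open and closed, which is a contradiction.

So the sine of the angle between $\nu(x)$ and $\nu(x')$ is at most $4\sqrt{Kd}\le0.4$. The same bound holds along the segment from $x$ to $x'$, so by continuity the angle is acute. The result follows. ∎

**Proof of Theorem 7.** Fix $0<c<\underline c$, and let $|x|$ be large.

Suppose that the curvature is bounded. By Lemma 8, there is $\delta\le\delta_0$, not depending on $x$, such that $|\nu(x')-\nu(x)|\le1/(2\sqrt k)$ when $|x'-x|\le\delta$. Choose $i$ with $|\nu_i(x)|\ge1/\sqrt k$. Within distance $\delta$ of $x$, the derivative $\partial_iU$ has constant sign and modulus at least $c/(2\sqrt k)$. So in one direction, every move of coordinate $i$ with length in $[\delta/2,\delta]$ lowers $U$ by at least $c\delta/(4\sqrt k)$. By (1), the ascent condition holds.

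Suppose instead that $|\nabla\log|\nabla U||\le L$ outside a bounded set. Let $\theta=\sqrt{1-3/(8k)}$, and fix $0<t\le\delta_0$ with $\theta e^{2Lt}<1$. Put $g=|\nabla U(x)|\ge c$. On the ball of radius $t$ about $x$, we have $ge^{-Lt}\le|\nabla U|\le ge^{Lt}$.

Follow a solution of $\dot\zeta=-\nu(\zeta)$ from $x$ for time $t$, ending at $x'$. Then $d=|x'-x|\le t$ and $U(x')\le U(x)-gte^{-Lt}$. Choose $i$ with $|x_i'-x_i|\ge d/\sqrt k$. Move coordinate $i$ of $x$ towards $x'$ by any amount $y\in[t/(4\sqrt k),\,t/(2\sqrt k)]$, reaching $x''$. Then

$$|x''-x'|^2\le d^2-2yd/\sqrt k+y^2\le\theta^2t^2 .$$

The last inequality holds at $d=0$ and at $d=t$, and so in between by convexity. Therefore $U(x'')\le U(x)-ct(e^{-Lt}-\theta e^{Lt})$, and again the ascent condition holds.

For the last statement, let $u=x_1+x_2$ and $v=x_1-x_2$. Choose a smooth even function $\epsilon(u)\in(0,1]$ which tends to zero at infinity together with its first two derivatives, so slowly that $1/\epsilon(u)=O(\omega(|u|/\sqrt2))$. Up to a constant, let

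$$U=N^2,\qquad N=\sqrt{1+u^2}+2\sqrt{v^2+\epsilon(u)^2}.$$

Outside a bounded set, $|\nabla N|$ is bounded above and below, and the Hessian of $N$ is $O(1/\epsilon(u))$. This gives the stated growth bounds.

From a point with $v=0$, a proposal of length $y$ raises $N$ by at least $y-2\epsilon(u)$. So, as $u\to\infty$, the first step of the walk $Y$ raises $U$ by more than any fixed $b$ with probability tending to one. The ascent condition fails, and Theorem 4 applies. ∎

Under (4) we can say much more. Define

$$\gamma_i(c)=\int_0^\infty q_i(y)\,(1-e^{-cy/2})^2\,dy,\qquad\gamma_i(\infty)=\tfrac12 .$$

A constant of this form appears in the bound of Hervé and Ledoux (2016) on the essential spectral radius of finite-range Metropolis chains on the line.

**Theorem 9.** *Assume (1), (3) and (4). Then*

$$\frac1k\min_i\gamma_i(\underline c)\ \le\ 1-\tau\ \le\ \frac1k\min_i\gamma_i(\overline c).$$

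*The upper bound holds without (3) and (4). In particular, under (1) and (4), if $|\nabla U|\to c\in(0,\infty]$, then $\tau=1-\frac1k\min_i\gamma_i(c)$.*

**Proof.** We use (8) for both bounds.

For the upper bound, take $c>\overline c$, or $c=\infty$ if $\overline c=\infty$. Take $R$ so large that $|\partial_iU|\le c$ when $x_i>R$. The marginal density $\pi_i$ of $x_i$ then satisfies $\pi_i(u')\le e^{c|u-u'|}\pi_i(u)$ for $u,u'>R$.

Let $\phi=\pi_i^{-1/2}$ on $(R,R+L)$ and $\phi=0$ elsewhere, and put $f(x)=\phi(x_i)$. Then $\|f\|^2=L$, and $\mathcal E_j(f)=0$ for $j\ne i$. Integrating out the other coordinates,

$$\begin{aligned}\mathcal E_i(f)&\le\frac12\iint q_i(y)\min\big(\pi_i(u),\pi_i(u+y)\big)\big(\phi(u)-\phi(u+y)\big)^2du\,dy\\&\le L\gamma_i(c)+\int q_i(y)\min(|y|,L)\,dy .\end{aligned}$$

The first term accounts for pairs inside the interval, and the second for pairs with exactly one point inside. Divide by $L$, let $L\to\infty$, and then let $c$ decrease to $\overline c$.

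For the lower bound, fix $0<c<\underline c$ and $N<\infty$. Redefine $\nu$ to be zero on the bounded set where $|\nabla U|<c$. Put

$$\ell_i(x,y)=c\int_0^y\nu_i(x+ue_i)\,du\quad\text{for }|y|\le N,$$

and $\ell_i=0$ otherwise. This quantity changes sign when the move is reversed. Apply the inequality

$$(f(x)-f(x'))^2\ge(1-t)f(x)^2+(1-1/t)f(x')^2$$

with $x'=x+ye_i$ and $t=e^{\ell_i(x,y)/2}$. By reversibility, $\mathcal E_i(f)\ge\int f^2\Phi_i\,d\pi$, where

$$\Phi_i(x)=\int_{-N}^Nq_i(y)\,\alpha(x,x+ye_i)\big(1-e^{\ell_i(x,y)/2}\big)\,dy .$$

By (4) and Lemma 8, $\nu(x+z)-\nu(x)\to0$ as $|x|\to\infty$, uniformly for $|z|\le N$. So $\ell_i(x,y)=cy\nu_i(x)+o(1)$. We claim that

$$\Phi_i(x)\ge\int_0^Nq_i(y)\big(1-e^{-c|\nu_i(x)|y/2}\big)^2dy-o(1). \tag{10}$$

It suffices to check this along sequences on which $\nu_i(x)$ has a limit $\theta$. If $\theta=0$, both sides tend to zero.

Otherwise we may suppose that $\theta>0$. Eventually $\nu_i>0$ on the whole segment $|y|\le N$. Then $\alpha=1$ for $y<0$, and $\alpha\le e^{-\ell_i}$ for $y>0$. In the limit, the two increments $\pm y$ therefore contribute at least

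$$\big(1-e^{-c\theta y/2}\big)+e^{-c\theta y}\big(1-e^{c\theta y/2}\big)=\big(1-e^{-c\theta y/2}\big)^2 .$$

This proves (10).

By concavity, $1-e^{-\theta a}\ge\theta(1-e^{-a})$ for $0\le\theta\le1$ and $a\ge0$. Since $\sum_i\nu_i^2=1$, summing (10) gives

$$k(1-\tau)\ge\liminf_{|x|\to\infty}\sum_i\Phi_i(x)\ge\min_i\int_0^Nq_i(y)(1-e^{-cy/2})^2dy .$$

Let $N\to\infty$ and $c\uparrow\underline c$. ∎

**Remark.** If the contours flatten and $|\nabla U|\to\infty$, as for any non-degenerate Gaussian target, then $\tau=1-1/(2k)$, whatever the increment densities. By Proposition 3, no drift function achieves a smaller constant, and functions comparable to $\pi^{-1/2}$ come arbitrarily close to it.
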